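# Sharp Rates for Learning Graphical Models from the Flips of One Glauber Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graphical model can be learned by watching a single run of its Glauber dynamics, long before the chain mixes. How long one must watch has remained open. For Ising models on $n$ sites with $\ell_1$-width $\lambda$, the best guarantee for estimating the couplings to accuracy $\varepsilon$ is an observation time $\tilde O(e^{O(\lambda)}\varepsilon^{-4}\log n)$. It requires seeing the updates that leave the configuration unchanged, and guarantees that use only the flips are restricted to bounded degree. We give a one-pass, polynomial-time algorithm that sees only the flips, works from any initial state, and needs time $O((1+\lambda)^2e^{4\lambda}\varepsilon^{-2}\log n)$. We prove that time $\Omega(e^{4\lambda}\varepsilon^{-2}\log n)$ is necessary, even if every update is revealed and the chain starts at equilibrium. For Markov random fields of any fixed order $k$, both bounds hold with $e^{2kλ}$ in place of $e^{4\lambda}$. The algorithm uses an online selection rule that extracts a balanced design from a non-stationary trajectory.

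## Introduction

The theory of learning Ising models and Markov random fields was mostly developed for independent samples from the Gibbs distribution (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019). Such samples may be unavailable, since a system with local updates can take exponentially long to reach equilibrium. What can be recorded is the evolution of the system. This paper studies how much of that evolution is needed.

**Learning from dynamics.** Bresler et al. (2018) introduced the problem of learning from one trajectory of the Glauber dynamics. For Ising models of degree $d$ with coupling magnitudes in $[\alpha,\beta]$, they recover the graph in observation time $e^{O(\beta d)}\alpha^{-2}\log n$. They also prove a lower bound with a smaller exponent. Dutt et al. (2021) studied the exponent numerically. Gaitonde and Mossel (2024) replaced the degree bound by a bound $\lambda$ on the $\ell_1$-width. They showed that logistic regression estimates all couplings to accuracy $\varepsilon$ from $\tilde O(\lambda^2e^{O(\lambda)}\varepsilon^{-4}\log n)$ updates per site. Gaitonde et al. (2025) treated higher-order fields of bounded degree. For Gaussian models, see Shen et al. (2026) and Tirukkonda and Dasarathy (2026).

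**Limitations.** The known bounds leave the constant in the exponent undetermined, so at low temperature the upper bound is a large power of the lower bound. Without a degree bound, they also scale as $\varepsilon^{-4}$ instead of the parametric $\varepsilon^{-2}$. Moreover, the above results for binary models assume that the learner is told whenever a site is resampled, even if it keeps its value. At low temperature almost all updates are of this kind, and they leave no trace in the trajectory.

**Learning from flips.** Gaitonde et al. (2026) gave the first efficient algorithms that see only the changes of configuration. For Ising models of degree $d$, they recover the graph in $\mathrm{poly}(d)\,n^2\log n$ operations and the parameters in $\tilde O(2^dn)$ more. This leaves open the case of unbounded degree, the case of higher-order interactions, and the statistical cost of not seeing the other updates.

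**Contributions.** We determine the optimal observation time up to a factor $O((1+\lambda)^2)$.

**1)** From the flips alone and from any initial state, we estimate all couplings of an Ising model in time $O((1+\lambda)^2e^{4\lambda}\varepsilon^{-2}\log n)$. For fields of order $k$, we learn the maximal interactions with $e^{2k\lambda}$ in place of $e^{4\lambda}$ (Theorem 2 and Corollary 1).

**2)** We show that the exponent and the dependence on accuracy, dimension and confidence are optimal, even for a learner who sees every update of a stationary chain (Theorem 3). The exponent $4$ is also sharp for zero-field ferromagnets of large degree (Theorem 4).

**3)** The analysis rests on a short-time anti-concentration bound for the dynamics, which loses only a constant factor however far the chain is from equilibrium (Theorem 1).

## 1. Preliminaries

**Notations.** For $x\in\{\pm1\}^n$ and $A\subseteq[n]$, write $x_A=\prod_{i\in A}x_i$. Let $\mu(z)=1/(1+e^{-z})$, with derivative $\dot\mu(z)=\mu(z)\mu(-z)$. Integrals without limits are over $(0,T]$, where $T$ is a positive integer in the upper bounds. The constants $c_k,C_k>0$ depend only on $k$.

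### 1.1. Setting

A Markov random field of order $k\ge2$ is a distribution $\pi(x)\propto e^{\psi(x)}$ on $\{\pm1\}^n$ with
$$\psi(x)=\sum_{1\le|A|\le k}\psi_Ax_A .$$
Ising models are the case $k=2$, with couplings $J_{uv}=\psi_{\{u,v\}}$ and external fields $h_u=\psi_{\{u\}}$. An *interaction* is a set $A$ with $|A|\ge2$ and $\psi_A\ne0$. It is *maximal* if no other interaction contains it. Two sites are adjacent in the *graph* of the model if some interaction contains both.

**Assumption 1 (Width).** For a known $\lambda$, every site $i$ satisfies $\sum_{A\ni i}|\psi_A|\le\lambda$.

Define
$$\partial_S\psi(x)=\sum_{A\supseteq S}\psi_Ax_{A\setminus S},\qquad z_i(x)=2\,\partial_{\{i\}}\psi(x),\qquad B=2\max(\lambda,1).$$
Then $|z_i|\le B$ and $B\ge 2$. If no interaction strictly contains $S$, the function $\partial_S\psi$ is the constant $\psi_S$.

In the Glauber dynamics $(X(t))_{t\ge0}$, each site has an independent Poisson clock of rate one. When the clock of $i$ *rings* in state $x$, the site is set to $+1$ with probability $\mu(z_i(x))$ and to $-1$ otherwise. A *flip* is a ring that changes the value of the site.

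**Assumption 2 (Observations).** The initial state is arbitrary. The learner sees the path $(X(t))_{0\le t\le T}$ and nothing else.

This covers the discrete-time chain as well. Given $2nT$ of its steps, the learner can attach independent exponential holding times of rate $n$. The resulting path covers $[0,T]$ except with probability $e^{-nT/3}$.

### 1.2. Reminders on exponential weights

For $v\in\mathbb R^m$, let $\mathrm{EW}(v)$ be the vector with coordinates $\sinh(v_i)/\sum_{l}\cosh(v_l)$. It satisfies $\|\mathrm{EW}(v)\|_1\le1$. For any $\eta>0$ and any vectors $v_1,\dots,v_T$,
$$\Big\|\sum_{j}v_j\Big\|_\infty\le\sum_{j}\Big\langle \mathrm{EW}\Big(\eta\sum_{i<j}v_i\Big),v_j\Big\rangle+\frac{\log(2m)}{\eta}+\frac\eta2\sum_{j}\|v_j\|_\infty^2. \tag{1}$$
This is the standard guarantee for exponentiated gradient (Kivinen and Warmuth, 1997). Appendix D recalls the proof.

### 1.3. The logistic function

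The function $\log\mu$ is 1-Lipschitz. So is $\log\dot\mu$, by the generalized self-concordance inequality $|\ddot\mu|\le\dot\mu$ (Bach, 2010). Define
$$D(a,b)=(a-b)(\mu(a)-\mu(b))\ge0,\qquad G(a)=\begin{cases}1&a<-B/2,\\ B&-B/2\le a\le1,\\ 0&a>1.\end{cases}$$

**Lemma 1.** *For all real $a,b$:*

*(i) $|\mu(a)-\mu(b)-\dot\mu(b)(a-b)|\le D(a,b)$;*

*(ii) $\mu(-b)\mu(a)\le3\dot\mu(b)+D(a,b)$;*

*(iii) if $|a|,|b|\le B$, then $\mu(-b)\big(\dot\mu(b)+D(a,b)\big)\ge e^{-B}G(a)/100$.*

## 2. Challenges and contributions

This section is informal and discusses Ising models. Table 1 compares the guarantees.

| Work | Observes | Models and target | Observation time |
|---|---|---|---|
| Bresler et al. (2018) | all rings | Ising, degree $d$; graph | $e^{O(\beta d)}\alpha^{-2}\log n$ |
| Gaitonde and Mossel (2024) | all rings | Ising, width $\lambda$; couplings | $\tilde O(\lambda^2e^{O(\lambda)}\varepsilon^{-4}\log n)$ |
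| Gaitonde et al. (2025) | all rings | order $k$, bounded degree; graph | $O(\log n)$ for fixed model parameters |
| Gaitonde et al. (2026) | flips | Ising, bounded degree; graph | $O(\log n)$ for fixed model parameters |
| **Corollary 1** | flips | order $k$, width $\lambda$; maximal interactions | $O_k((1+\lambda)^2e^{2k\lambda}\varepsilon^{-2}\log n)$ |
| **Theorem 3** | all rings | same | $\Omega_k(e^{2k\lambda}\varepsilon^{-2}\log n)$ |

*Table 1. Learning from one trajectory. One unit of time is one update per site on average.*

**On the exponent.** The coupling $J_{uv}$ is learned by comparing the flip rate of $u$ under the two values of $x_v$. Site $v$ may spend only a fraction $e^{-2\lambda}$ of the time in its rarer state, and $u$ may then flip at rate only $e^{-2\lambda}$. Informative events can therefore be $e^{4\lambda}$ time units apart.

To match this, an upper bound may pay for each of these two rarities only once. In particular, it cannot combine a worst-case bound on the noise with a worst-case bound on $1/\dot\mu$. We avoid this by pairing a variance-sensitive martingale inequality with self-concordance, a technique used for logistic bandits by Faury et al. (2020).

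**Prediction error vs coefficient error.** Regression over an $\ell_1$ ball has squared prediction error of order $\sqrt{\log n/T}$. Bounding the error of a coefficient by the square root of this quantity gives the rate $\varepsilon^{-4}$. Debiasing (Zhang and Zhang, 2014) and residual balancing (Athey et al., 2018) can make the bias proportional to the *squared* prediction error. They need weights under which $x_v$ is nearly uncorrelated with every other coordinate.

**Balancing out of equilibrium.** On a trajectory, such weights should be chosen from the past so that the noise remains a martingale, as in online debiasing (Deshpande et al., 2023). But the law of $X_v(t)$ given the other coordinates changes with time and has no usable form.

We do not estimate this law. We run an online linear predictor of $x_v$ and keep only the times at which it is wrong. The retained times are balanced on every path. It then remains to show that the dynamics forces every predictor to be wrong often enough.

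**Hidden rings.** When only flips are seen, the log-likelihood is not concave. Also, a site that strongly disagrees with its local field flips at a rate close to one whatever the parameters, which produces noise and little signal. We down-weight such times using the current estimate. An online analysis allows these weights to depend on the iterate and does not need concavity.

**Outline.** Section 3 builds the estimator and bounds its error. Section 4 gives the algorithm and the upper and lower bounds on the observation time. Section 5 lists what remains open.

## 3. Improved estimation guarantees

Fix a set $S$ of size $s\in\{1,\dots,k\}$ and a site $u\in S$, and let $S'=S\setminus\{u\}$. For an Ising coupling, $S=\{u,v\}$. Given $\delta\in(0,1)$, put $L=\log(5n^k/\delta)$.

Let $A$ range over the subsets of $[n]\setminus\{u\}$ of size at most $k-1$. There are at most $n^{k-1}$ of them. Define
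$$\theta^*=(2\psi_{A\cup\{u\}})_A,\qquad \xi(x)=(-x_ux_A)_A,\qquad a(x)=\langle\theta^*,\xi(x)\rangle=-x_uz_u(x).$$
Then $\|\theta^*\|_1\le B$. The number $N(t)$ of flips of $u$ up to time $t$ is a counting process with intensity $\mu(a(X(t-)))$.

Let $\nu(x)=(x_{S'}x_A)_{A\not\supseteq S'}$, and let $\vartheta^*$ be the subvector of $\theta^*$ with the same indices. Separating the sets that contain $S'$ gives
$$-x_S\,a(x)=2\,\partial_S\psi(x)+\langle\vartheta^*,\nu(x)\rangle. \tag{2}$$
The first term on the right is the target and the second is a nuisance. If $s=1$, then $\nu$ has no coordinates, and its norms and inner products are zero.

### 3.1. A balanced part of the trajectory

Fix a step size $0<\eta\le1/(42B)$ and cut time into blocks $(j-1,j]$. In block $j$ we hold two vectors $\theta_j$ and $\gamma_j$ fixed. For $t$ in this block, write $\xi_t,\nu_t,a_t$ for the values of $\xi,\nu,a$ at $X(t-)$, and set
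$$
\begin{gathered}
\hat a_t=\langle\theta_j,\xi_t\rangle,\qquad I_t=\mathbf 1\{\langle\gamma_j,\nu_t\rangle\le0,\ \ N(t-)-N(j-1)\le1\},\\
c_t=I_t\,\mu(-\hat a_t),\qquad w_t=c_t\,\dot\mu(\hat a_t),\qquad dR_t=c_t\big(dN(t)-\mu(\hat a_t)\,dt\big).
\end{gathered}\tag{3}
$$
Here $I_t$ selects the times we keep, $dR_t$ is a weighted residual, and $w_t$ is the estimated Fisher information per unit time. The second condition in $I_t$ ensures that at most two flips per block are used. The vectors are computed from the earlier blocks:
$$
\begin{gathered}
g_j=\int_{(j-1,j]}\xi_t\,dR_t,\qquad b_j=\int_{j-1}^jw_t\nu_t\,dt,\\
\theta_j=B\cdot\mathrm{EW}\Big(\eta\sum_{i<j}g_i\Big),\qquad\gamma_j=\mathrm{EW}\Big(\eta\sum_{i<j}b_i\Big).
\end{gathered}\tag{4}
$$
The processes $\hat a_t,I_t,c_t,w_t$ are predictable, with $|\hat a_t|\le B$ and $c_t,w_t\in[0,1]$. Let $W=\int w_t\,dt$.

**Lemma 2.** *On every path, $\big\|\int w_t\nu_t\,dt\big\|_\infty\le L/\eta+\eta W/2$.*

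*Proof.* Apply (1) to the vectors $b_j$. The definition of $I_t$ gives $\langle\gamma_j,b_j\rangle\le0$. Also $\|b_j\|_\infty\le\int_{j-1}^jw_t\,dt\le1$, so $\sum_j\|b_j\|_\infty^2\le W$. ∎

This argument combines the halfspace condition of Blackwell (1956) with the hyperbolic cosine potential of Spencer (1977). Discarding observations online to reduce discrepancy was studied by Dwivedi et al. (2019).

### 3.2. Estimation error bounds

Let $\sigma_t=-X_S(t-)$. If $W>0$, define
$$\hat\psi_S=\frac1{2W}\int\sigma_t\,\big(w_t\hat a_t\,dt+dR_t\big),\qquad \mathrm{avg}_S(f)=\frac1W\int w_t\,f(X(t-))\,dt. \tag{5}$$
If $W=0$, set both to zero. The estimator averages the left side of (2) with $\hat a_t$ in place of $a_t$, and then corrects it with the residuals.

The analysis also uses the cumulative prediction error, which the learner does not observe:
$$P=\int c_t\,D(a_t,\hat a_t)\,dt .$$

**Lemma 3.** *With probability at least $1-4e^{-L}$,*
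$$P\le B\Big(\frac{10L}\eta+38\eta W\Big)\quad\text{and}\quad 2W\,\big|\hat\psi_S-\mathrm{avg}_S(\partial_S\psi)\big|\le B\Big(\frac{12L}\eta+42\eta W\Big).$$

*Sketch of proof.* The update of $\theta_j$ is a weighted form of the Sparsitron (Klivans and Meka, 2017), and (1) bounds $P$ in terms of the variance of the residuals. By Lemma 1(ii), this variance is at most $3W+P$, so the bound can be solved for $P$. The estimation error is the sum of the imbalance, a martingale and a Taylor remainder. By Lemma 1(i), the remainder is at most $P$. Appendix B.2 gives the details.

Lemma 3 contains no exponential factor. Such factors enter only through the growth of $W$.

### 3.3. A short-time anti-concentration bound

**Theorem 1.** *Let $\mathcal K\subseteq\{\pm1\}^n$ be a set whose membership does not depend on $x_u$. Suppose that every configuration can be moved into $\mathcal K$ by changing only coordinates in $S'$. Then for every initial state and every $t\in[\frac1{40k^2},\frac1{20k^2}]$,*
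$$\mathbb E\Big[\mathbf 1\{X(t)\in\mathcal K,\ N(t)\le1\}\;G\big(a(X(t))\big)\Big]\ \ge\ \tfrac12\,(200k^2)^{-s}\,e^{-(s-1)B}.$$

*Sketch of proof.* Like Bresler et al. (2018) and Gaitonde and Mossel (2024), we condition on a favorable pattern of rings. The difficulty is that the other sites react to the new values on $S'$ and partly reveal them. This costs a likelihood ratio that is exponential in $B$.

We take as reference the path on which every site of $S'$ receives its *less* likely value. That path pays no likelihood ratio. Every other path makes at least one likely choice, which gains a factor of order $e^B$ and covers the cost. Appendix A gives the details.

Theorem 1 applies to $\mathcal K=\{x:\langle\gamma_j,\nu(x)\rangle\le0\}$, whatever $\gamma_j$ is. Together with Lemma 1(iii), it shows that each block adds in expectation either to the weight $W$ or to the prediction error $P$.

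**Lemma 4.** *Let $q_s=(200k^2)^{-(s+2)}e^{-sB}$. With probability at least $1-e^{-L}$, we have $W+P\ge q_sT/2-L$.*

## 4. Algorithm and observation time bounds

### 4.1. Upper bound

> **Algorithm 1**
>
> **Input:** width bound $\lambda$, order $k$, accuracy $\varepsilon\in(0,1]$, path $(X(t))_{t\le T}$.
>
> Set $B=2\max(\lambda,1)$ and $\eta=\varepsilon/(42B)$. For every $S$ with $1\le|S|\le k$, in parallel:
>
> 1. Let $u=\min S$.
> 2. For $j=1,\dots,T$, compute $\theta_j$ and $\gamma_j$, read block $j$, and form $g_j$ and $b_j$, using (3) and (4).
> 3. Return $\hat\psi_S$ from (5).

**Theorem 2.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. For every $S$ whose size $s\in\{1,\dots,k\}$ satisfies*
$$T\ \ge\ 3000\,(200k^2)^{s+2}\,\frac{B^2e^{sB}}{\varepsilon^2}\,\log\frac{5n^k}\delta, \tag{6}$$
*the weight $W$ is positive and $|\hat\psi_S-\mathrm{avg}_S(\partial_S\psi)|\le\varepsilon$.*

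*Sketch of proof.* By Lemma 3, the error is at most $\varepsilon$ once $W$ exceeds a multiple of $B^2L/\varepsilon^2$. Lemma 4 makes $W+P$ this large, and Lemma 3 shows that $P$ cannot account for most of the sum. See Appendix C.1.

**Corollary 1.** *If $T\ge C_k(1+\lambda)^2e^{2k\lambda}\varepsilon^{-2}\log(n/\delta)$, the following statements hold with probability at least $1-\delta$.*

*(a) $|\hat\psi_S-\psi_S|\le\varepsilon$ for every $S$ that is not strictly contained in an interaction. This includes every set of size $k$, and hence every coupling of an Ising model.*

*(b) Suppose that every maximal interaction has a coefficient of magnitude greater than $2\varepsilon$. Then the maximal interactions are exactly the inclusion-maximal sets among those with $|S|\ge2$ and $|\hat\psi_S|>\varepsilon$. In particular, the graph is recovered.*

*(c) For an Ising model of degree at most $d$, the external fields can also be estimated, to accuracy $(2d+1)\varepsilon$.*

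By (c), all parameters of a degree-$d$ Ising model can be learned from flips at a cost polynomial in $d$ for fixed $\lambda$.

**Remark.** All integrands are constant between flips within a block. For a fixed $S$, a flip changes at most $n^{k-2}$ of the monomials $x_A$. Keep running totals of $\int X_u(t-)\,dR_t$ and $\int w_tX_{S'}(t-)\,dt$, and update a coordinate of $g_j$ or $b_j$ only when its monomial changes sign or the block ends. The expected cost is then $O(n^{k-1}T)$ arithmetic operations and evaluations of $\exp$ per set. The total is $O(n^{2k-1}T)$, which is $O(n^3T)$ for Ising models.

### 4.2. Lower bounds

In the next two theorems, the learner sees every ring and the chain starts from its stationary distribution. The bounds therefore also apply to any learner that works under Assumption 2. Let $\delta\le1/4$.

**Theorem 3.** *Let $n\ge k$ and $0<\varepsilon\le2^{-k-1}\min(1,\lambda)$. Suppose that, for every field of order $k$ and width at most $\lambda$, an estimator finds all coefficients with $|S|=k$ to accuracy $\varepsilon$ with probability at least $1-\delta$. Then*
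$$T+1\ \ge\ c_k\,\frac{e^{2k\lambda}}{\varepsilon^2}\,\log\frac{\lfloor n/k\rfloor}\delta .$$
*The same bound holds for recovering the graph under the promise that maximal interactions have coefficients of magnitude at least $3\varepsilon$.*

Theorem 3 matches Corollary 1 up to a factor $O_k((1+\lambda)^2)$. Hiding the rings and giving up stationarity together cost at most this factor in the worst case.

The models in Theorem 3 have external fields. The exponent $4$ does not depend on their presence.

**Theorem 4.** *Let $n>d\ge4$, $\beta(d-3)\ge\log d$ and $0<\alpha\le\min(1,\beta)$. Suppose that an estimator recovers the graph of every zero-field Ising model of degree at most $d$ and nonzero couplings in $[\alpha,\beta]$, with probability at least $1-\delta$. Then, for a universal $c>0$,*
$$T+1\ \ge\ c\,\frac{e^{4\beta(d-2)}}{\alpha^2}\,\log\frac{\lfloor n/(d+1)\rfloor}\delta .$$

For this class, Corollary 1 gives the upper bound $O((1+\beta d)^2e^{4\beta d}\alpha^{-2}\log(n/\delta))$.

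*Sketch of proof.* Following Santhanam and Wainwright (2012) and Bresler et al. (2018), we hide a perturbation in a nearly complete graph. We switch two edges so that all weighted degrees are preserved. The energy then changes only when at least two spins disagree with the majority. Appendix C.2 proves both theorems.

## 5. Discussion

For each fixed order $k$, the optimal observation time is $e^{2k\lambda}\varepsilon^{-2}\log(n/\delta)$, up to a factor $O_k((1+\lambda)^2)$. Attaining it requires neither sparsity, nor mixing, nor knowledge of the updates that change nothing.

**The remaining factor.** The factor $(1+\lambda)^2$ comes from the radius of the $\ell_1$ ball in Lemma 3. We do not know whether it is necessary. We have also made no attempt to optimize the dependence on $k$.

**Running time.** On graphs of bounded degree, the algorithms of Bresler et al. (2018) and Gaitonde et al. (2025, 2026) use $\tilde O(n^2)$ operations, which is fewer than ours. Attaining the optimal observation time at that cost is open.

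**Other chains.** Gaitonde et al. (2026) also handle the Metropolis chain. Its flip rate has a kink, so Lemma 1(i) fails for it and our analysis does not apply.

## Organization of the appendix

- Appendix A proves Theorem 1.
- Appendix B proves Lemmas 1, 3 and 4.
- Appendix C proves the results of Section 4.
- Appendix D recalls two standard inequalities.

## Appendix A. Proof of Theorem 1

Call the sites in $[n]\setminus S$ *outside* sites. For an outside site $i$, let
$$\Gamma_i=4\sum_{A\ni i,\ A\cap S\ne\emptyset}|\psi_A|.$$
Changing any coordinates in $S$ changes $z_i$ by at most $\Gamma_i$. Changing $x_i$ changes $z_u$ by at most $\Gamma_i$. By Assumption 1,
$$\sum_{i\notin S}\Gamma_i\le4(k-1)s\lambda\le2k^2B.$$
Write $\Gamma(t_1,t_2]$ for the sum of $\Gamma_i$ over all rings of outside sites in $(t_1,t_2]$, counted with multiplicity. Put $t'=t-t/B$, so that $t'\ge t/2$.

**Step 1: the clocks.** Let $\mathcal E$ be the event that

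- each site of $S'$ rings exactly once in $(0,t]$, and does so in $(0,t/2]$;
- $\Gamma(0,t]\le B/4$ and $\Gamma(t',t]\le1$.

Since $t\le1/(20k^2)$, we have $\mathbb E\,\Gamma(0,t]\le B/10$ and $\mathbb E\,\Gamma(t',t]\le1/10$. By Markov's inequality, the second condition has probability at least $1/2$. The two conditions are independent, so
$$\mathbb P(\mathcal E)\ge\tfrac12\,(te^{-t}/2)^{s-1}. \tag{7}$$
From now on, fix a realization in $\mathcal E$ of all clocks other than that of $u$.

**Step 2: a family of paths.** We count only the paths on which $u$ rings exactly once in $(0,t]$, at a time $r\in(t/2,t)$, and takes its more likely value. Ties are resolved to $+1$ throughout. This ring pattern has density $e^{-t}dr$, and the value has conditional probability at least $1/2$. On such a path $N(t)\le1$ and $a(X(r))\le0$.

Such a path is determined by $r$, by the values $y\in\{\pm1\}^{S'}$ drawn on $S'$, and by the sequence $\omega$ of values drawn at the outside rings. Along it, define:

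- $U_y(\omega)$, the product of the conditional probabilities of the values $y$;
- $Q_{y,r}(\omega)$, the product of the conditional probabilities of the values $\omega$;
- $G_{y,r}(\omega)$, the value of $G(a(X(t)))$.

The factor $U_y(\omega)$ does not depend on $r$, because the sites of $S'$ ring before $u$.

The outside coordinates of $X(t)$ are determined by $\omega$. By the hypothesis on $\mathcal K$, there is therefore a pattern $y(\omega)$ such that $X(t)\in\mathcal K$ for every $r$. Given the fixed clocks, the expectation in the theorem is thus at least
$$\frac{e^{-t}}2\sum_\omega F(y(\omega),\omega),\qquad\text{where}\quad F(y,\omega)=U_y(\omega)\int_{t/2}^tQ_{y,r}(\omega)\,G_{y,r}(\omega)\,dr. \tag{8}$$

Two paths with the same $\omega$ agree outside $S$ at all times. Since $\log\mu$ is 1-Lipschitz and $\Gamma(0,t]\le B/4$,
$$Q_{y,r}(\omega)\ge e^{-B/4}\,Q_{\tilde y,\tilde r}(\omega)\qquad\text{for all }y,\tilde y,r,\tilde r. \tag{9}$$
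If $r>t'$, then $z_u$ changes by at most $1$ after time $r$, so $a(X(t))\le1$. Hence
$$G_{y,r}(\omega)\ge1\qquad\text{for all }y,\omega\text{ and all }r\in(t',t). \tag{10}$$

**Step 3: a reference distribution.** Given $\omega$, define $y^\circ=y^\circ(\omega)$ in the order of the rings, by giving each site of $S'$ its less likely value in the current configuration. Every update takes either value with probability at least $\mu(-B)$. If $y\ne y^\circ$, then at the first ring where they differ, $y$ takes a value of probability at least $1/2$. Therefore
$$U_{y^\circ}(\omega)\ge\mu(-B)^{s-1},\qquad U_y(\omega)\ge\tfrac12\,\mu(-B)^{s-2}\quad\text{for }y\ne y^\circ. \tag{11}$$

Let $Q^\circ_r(\omega)=Q_{y^\circ(\omega),r}(\omega)$. This is the law of the outside values in the process where the sites of $S'$ always take their less likely value and $u$ takes its more likely value at time $r$. These rules depend only on the past, so $Q^\circ_r$ is a probability distribution. Its marginal on the values drawn in $(0,t/2]$ does not depend on $r$.

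Let $z^\circ(\omega)$ be the value of $z_u$ at time $t/2$ in that process. Let $f_\omega$ be the uniform density on $(t/2,t)$ if $|z^\circ(\omega)|>B/4$, and the uniform density on $(t',t)$ otherwise. Define
$$\bar Q(\omega)=\int_{t/2}^t Q^\circ_r(\omega)f_\omega(r)\,dr.$$
The density $f_\omega$ depends only on the values drawn in $(0,t/2]$. Summing first over the later values, then integrating over $r$, and finally summing over the earlier values gives $\sum_\omega\bar Q(\omega)=1$.

**Step 4: comparison with the reference.** We claim that, for all $y$ and $\omega$,
$$F(y,\omega)\ge\frac t2\,\mu(-B)^{s-1}\,\bar Q(\omega). \tag{12}$$

First let $y=y^\circ$. By (11), it suffices to show that $G_{y^\circ,r}(\omega)\ge(t/2)f_\omega(r)$ for all $r\in(t/2,t)$. On $[t/2,t]$, the field $z_u$ stays within $B/4$ of $z^\circ(\omega)$. There are two cases.

- If $|z^\circ(\omega)|>B/4$, then $z_u$ keeps its sign, so $a(X(t))\le0$. Thus $G_{y^\circ,r}(\omega)\ge1=(t/2)f_\omega(r)$.
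- Otherwise $|a(X(t))|\le B/2$. For $r>t'$ we also have $a(X(t))\le1$, so $G_{y^\circ,r}(\omega)=B=tf_\omega(r)$. For $r\le t'$ the density vanishes.

Now let $y\ne y^\circ$. Averaging (9) gives $Q_{y,r}(\omega)\ge e^{-B/4}\bar Q(\omega)$. Restricting the integral in (8) to $(t',t)$ and using (10) and (11),
$$F(y,\omega)\ge\frac12\,\mu(-B)^{s-2}\cdot\frac tB\cdot e^{-B/4}\,\bar Q(\omega).$$
This implies (12), because $e^{-B/4}/B\ge e^{-B}\ge\mu(-B)$.

**Step 5: conclusion.** By (12), the bound in (8) is at least $(te^{-t}/4)\,\mu(-B)^{s-1}$. Multiply by (7) and use $\mu(-B)\ge e^{-B}/2$. The expectation in the theorem is at least
$$\tfrac12\,(te^{-t}/4)^s\,e^{-(s-1)B}.$$
Finally, $t\ge1/(40k^2)$ and $e^{-t}\ge4/5$ give $te^{-t}/4\ge1/(200k^2)$. ∎

## Appendix B. Proofs of the estimation results

### B.1. Proof of Lemma 1

(i) By Taylor's formula and $|\ddot\mu|\le\dot\mu$, the left side equals
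$$\Big|\int_b^a(a-y)\,\ddot\mu(y)\,dy\Big|\le|a-b|\,\Big|\int_b^a\dot\mu(y)\,dy\Big|=D(a,b).$$

(ii) If $a\le b+1$, then $\mu(a)\le e\mu(b)$, and the left side is at most $e\dot\mu(b)$. If $a>b+1$, then
$$\mu(-b)\mu(a)=\dot\mu(b)+\mu(-b)\big(\mu(a)-\mu(b)\big)\le\dot\mu(b)+D(a,b).$$

(iii) We may assume $a\le1$.

Suppose first that $b\le2$, so that $\mu(-b)\ge1/9$. If $|a-b|\le1$, then $\dot\mu(b)\ge\dot\mu(a)/e$. If $|a-b|>1$, integrating $\dot\mu$ over the unit interval next to $a$ gives $D(a,b)\ge\dot\mu(a)/e$. Since $\dot\mu(a)\ge e^{-|a|}/4$, the left side is at least $e^{-|a|}/100$ in both cases. Now $e^{-|a|}\ge e^{-B}$ always. When $-B/2\le a\le1$, we have $e^{-|a|}\ge e^{-B/2}\ge Be^{-B}$.

Suppose next that $b>2$. Then $\mu(-b)\ge e^{-b}/2$, $b-a\ge b/2$ and $\mu(b)-\mu(a)\ge\mu(2)-\mu(1)>1/7$. The left side is at least $be^{-b}/28\ge Be^{-B}/28$, because $y\mapsto ye^{-y}$ decreases on $[1,\infty)$. ∎

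### B.2. Proof of Lemma 3

Write
$$\Delta_t=a_t-\hat a_t,\qquad dM_t=dN(t)-\mu(a_t)\,dt,\qquad V=\int c_t^2\,\mu(a_t)\,dt.$$
Then $|\Delta_t|\le2B$ and
$$dR_t=c_t\,dM_t+c_t\big(\mu(a_t)-\mu(\hat a_t)\big)dt. \tag{13}$$
Since $c_t^2=c_t\,\mu(-\hat a_t)$, we have $c_t^2\mu(\hat a_t)=w_t$. For the same reason, Lemma 1(ii) gives
$$V\le3W+P. \tag{14}$$

**Concentration.** Apply Lemma 7 with parameter $\eta$ to $H_t=-c_t\Delta_t/(2B)$ and to $H_t=\pm\sigma_tc_t$. Apply it with parameter $1$ to $H_t=c_t^2$. In all four cases $|H_t|\le c_t\le1$. With probability at least $1-4e^{-L}$,
$$
\begin{gathered}
-\int c_t\Delta_t\,dM_t\le2B\Big(\eta V+\frac L\eta\Big),\qquad\Big|\int\sigma_tc_t\,dM_t\Big|\le\eta V+\frac L\eta,\\
\int c_t^2\,dN(t)\le2V+L.
\end{gathered}\tag{15}
$$
We work on this event.

**Prediction error.** At most two flips per block have $c_t\ne0$. By the Cauchy–Schwarz inequality, with all integrals over block $j$,
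$$\|g_j\|_\infty^2\le2\Big(\int c_t\,dN(t)\Big)^2+2\Big(\int c_t\mu(\hat a_t)\,dt\Big)^2\le4\int c_t^2\,dN(t)+2\int w_t\,dt.$$
Summing over blocks and using (15) gives $\sum_j\|g_j\|_\infty^2\le8V+4L+2W$.

By (13),
$$\sum_j\langle\theta^*-\theta_j,g_j\rangle=\int\Delta_t\,dR_t=P+\int c_t\Delta_t\,dM_t.$$
Since $\|\theta^*\|_1\le B$, inequality (1) bounds the left side by $B\big(L/\eta+\frac\eta2\sum_j\|g_j\|_\infty^2\big)$. Using (15), then (14) and $\eta\le1$, we get
$$P\le B\Big(\frac{3L}\eta+2\eta L+6\eta V+\eta W\Big)\le B\Big(\frac{5L}\eta+19\eta W\Big)+6\eta BP.$$
As $6\eta B\le1/2$, the first claim follows.

**Estimation error.** We may assume $W>0$. By (2), $\sigma_ta_t=2\partial_S\psi(X(t-))+\langle\vartheta^*,\nu_t\rangle$. Combining this with (5) and (13),
$$
\begin{aligned}
2W\big(\hat\psi_S-\mathrm{avg}_S(\partial_S\psi)\big)={}&\Big\langle\vartheta^*,\int w_t\nu_t\,dt\Big\rangle+\int\sigma_tc_t\,dM_t\\
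&+\int\sigma_tc_t\big(\mu(a_t)-\mu(\hat a_t)-\dot\mu(\hat a_t)\Delta_t\big)dt.
\end{aligned}
$$
Bound the first term by Lemma 2, the second by (15) and (14), and the third by Lemma 1(i). The absolute value of the sum is at most
$$B\Big(\frac L\eta+\frac{\eta W}2\Big)+\frac L\eta+3\eta W+(1+\eta)P.$$
Insert the first claim and use $B\ge2$ and $\eta\le1/84$. The result is at most $B(12L/\eta+42\eta W)$. ∎

### B.3. Proof of Lemma 4

Let
$$Y_j=\frac{e^{-B}}{100}\int_{j-1}^jI_t\,G(a_t)\,dt\ \in[0,1].$$
By Lemma 1(iii), $W+P\ge\sum_jY_j$.

Condition on the history $\mathcal F_{j-1}$ up to time $j-1$, which fixes $\gamma_j$. Let $\mathcal K=\{x:\langle\gamma_j,\nu(x)\rangle\le0\}$. The vector $\nu(x)$ does not involve $x_u$. Each of its coordinates $x_{S'}x_A$ has $S'\setminus A\ne\emptyset$, so it averages to zero over the assignments to $S'$ when the other sites are fixed. At least one of these assignments therefore lies in $\mathcal K$.

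By the Markov property, Theorem 1 applies from time $j-1$. At a fixed time, $X(t-)=X(t)$ almost surely. Integrating the bound over its time interval, which has length $1/(40k^2)$, gives
$$\mathbb E[Y_j\mid\mathcal F_{j-1}]\ge\frac{(200k^2)^{-s}\,e^{-sB}}{8000k^2}\ge q_s.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, it follows that $\mathbb E\exp(-\sum_jY_j)\le e^{-q_sT/2}$. Markov's inequality finishes the proof. ∎

## Appendix C. Proofs of the observation time bounds

### C.1. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* There are at most $n^k$ sets $S$. Lemmas 3 and 4 therefore hold for all of them with probability at least $1-5n^ke^{-L}=1-\delta$.

Fix a set $S$ satisfying (6), and put $Z=B^2L/\varepsilon^2\ge L$. Condition (6) reads $q_sT\ge3000Z$, so Lemma 4 gives $W+P\ge1499Z$. With $\eta=\varepsilon/(42B)$ and $\varepsilon\le1$, the first bound of Lemma 3 gives $P\le420Z+W$. Hence $W\ge539Z$. The second bound of Lemma 3 now gives
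$$\big|\hat\psi_S-\mathrm{avg}_S(\partial_S\psi)\big|\le\frac{252\,\varepsilon Z}W+\frac\varepsilon2\le\varepsilon.\qquad∎$$

*Proof of Corollary 1.* For a suitable $C_k$, condition (6) holds for every $s\le k$. We work on the event of Theorem 2.

(a) For such a set $S$, the function $\partial_S\psi$ is the constant $\psi_S$.

(b) If $|S|\ge2$ and $S$ is contained in no interaction, then $\partial_S\psi\equiv0$, so $|\hat\psi_S|\le\varepsilon$. Every selected set is therefore contained in a maximal interaction. By (a), every maximal interaction is selected.

(c) Let $\tilde J_{uv}=\hat\psi_{\{u,v\}}$ if this exceeds $\varepsilon$ in magnitude, and $\tilde J_{uv}=0$ otherwise. Then $\tilde J_{uv}$ vanishes on non-edges and is within $2\varepsilon$ of $J_{uv}$ on edges. We have
$$\mathrm{avg}_{\{u\}}(\partial_{\{u\}}\psi)=h_u+\sum_{v\ne u}J_{uv}\,\mathrm{avg}_{\{u\}}(x_v).$$
The averages on the right are observable and lie in $[-1,1]$. Thus $\hat\psi_{\{u\}}-\sum_{v\ne u}\tilde J_{uv}\,\mathrm{avg}_{\{u\}}(x_v)$ is within $(2d+1)\varepsilon$ of $h_u$. ∎

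### C.2. Proofs of Theorems 3 and 4

Let $\mathbb P_\psi$ be the law of the stationary trajectory on $[0,T]$, together with all its rings.

**Lemma 5.** *Let $\psi'=\psi+g$, where $g$ depends on $m\geq1$ coordinates, satisfies $|g|\le\zeta$, and vanishes outside a set $\mathcal A$. Let $\pi'\propto e^{\psi'}$. Then*
$$\mathrm{KL}(\mathbb P_{\psi'}\,\|\,\mathbb P_\psi)\le2m\,\zeta^2e^{2\zeta}\,\pi'(\mathcal A)\,(T+1).$$

*Proof.* The clocks have the same law under both models. Under $\mathbb P_{\psi'}$ and given the clocks, the state before each ring has law $\pi'$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\psi'}\|\mathbb P_\psi)=\mathrm{KL}(\pi'\|\pi)+T\sum_i\mathbb E_{\pi'}\,\mathrm{kl}\big(\mu(z_i'),\mu(z_i)\big),$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws. The first term satisfies
$$\mathrm{KL}(\pi'\|\pi)=\mathbb E_{\pi'}g+\log\mathbb E_{\pi'}e^{-g}\le\mathbb E_{\pi'}[e^{-g}-1+g]\le\tfrac12\zeta^2e^\zeta\,\pi'(\mathcal A).$$

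For the other terms, $|z_i-z_i'|\le2\zeta$. Taylor's formula and the Lipschitz property of $\log\dot\mu$ give
$$\mathrm{kl}\big(\mu(z_i'),\mu(z_i)\big)=\log\frac{1+e^{z_i}}{1+e^{z_i'}}-\mu(z_i')(z_i-z_i')\le2\zeta^2e^{2\zeta}\,\dot\mu(z_i').$$
The left side vanishes unless $g$ depends on $x_i$ and one of the two completions of $x_{-i}$ lies in $\mathcal A$. In that case $\dot\mu(z_i')\le\pi'(\mathcal A\mid x_{-i})$, because $\dot\mu(z_i')$ is the product of the conditional probabilities of the two completions. Taking expectations and summing over the $m$ coordinates proves the lemma. ∎

**Lemma 6.** *Let $\mathbb P_0,\dots,\mathbb P_K$ be laws with $K\ge1$, and let $E_0,\dots,E_K$ be disjoint events with $\mathbb P_l(E_l)\ge1-\delta\ge3/4$. Then $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\ge\frac14\log(K/\delta)$ for some $l\ge1$.*

*Proof.* Some $l\ge1$ has $\mathbb P_0(E_l)\le\delta/K$. By data processing, $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\ge\frac34\log(K/\delta)-\log2$. Since $K/\delta\ge4$, we have $\log2\le\frac12\log(K/\delta)$. ∎

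*Proof of Theorem 3.* Take $K=\lfloor n/k\rfloor$ disjoint sets $S_1,\dots,S_K$ of size $k$. Put $\zeta=3\cdot2^k\varepsilon\le\frac32\min(1,\lambda)$ and $h=\lambda-\zeta/2>0$. Define
$$\psi^0(x)=h\sum_ix_i,\qquad\psi^l(x)=\psi^0(x)-\zeta\prod_{i\in S_l}\frac{1-x_i}2\quad(1\le l\le K).$$
The constant term of the product plays no role. Each site of $S_l$ occurs in $2^{k-1}$ monomials of the perturbation, each with a coefficient of magnitude $\zeta2^{-k}=3\varepsilon$. All these models therefore have width at most $\lambda$.

Any two of the models have different graphs, and differ by $3\varepsilon$ in some coefficient of order $k$. For either task, the success events under the $K+1$ models are thus disjoint.

The perturbation in $\psi^l$ vanishes outside $\mathcal A=\{x:x_i=-1\text{ for all }i\in S_l\}$. Comparing with the all-plus assignment on $S_l$ gives
$$\pi^l(\mathcal A)\le e^{-2kh}\le e^{3k/2}e^{-2k\lambda}.$$
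By Lemma 5, $\mathrm{KL}(\mathbb P_{\psi^l}\|\mathbb P_{\psi^0})\le C_k\,\varepsilon^2e^{-2k\lambda}(T+1)$ for every $l$. Lemma 6 concludes the proof. ∎

*Proof of Theorem 4.* Form $K=\lfloor n/(d+1)\rfloor$ disjoint groups of $d+1$ sites, and leave the other sites isolated. Label four sites $1,2,3,4$ in each group.

In model $0$, the pairs $12$ and $34$ have coupling $\alpha$, the pairs $13$ and $24$ have coupling $0$, and all other pairs within a group have coupling $\beta$. Model $l$ exchanges the roles of $\{12,34\}$ and $\{13,24\}$ in group $l$. These models belong to the class and have distinct graphs. The perturbation is
$$g(x)=\alpha(x_1x_3+x_2x_4-x_1x_2-x_3x_4)=\alpha\,(x_1-x_4)(x_3-x_2).$$
It satisfies $|g|\le4\alpha\le4$ and vanishes outside $\mathcal A=\{x_1\ne x_4,\ x_2\ne x_3\}$.

We now bound $\pi^l(\mathcal A)$. The groups are independent, so we may consider group $l$ alone. It has $4\binom{d-3}{j-2}$ configurations in $\mathcal A$ with exactly $j$ minus spins. In each of them, $j(d+1-j)$ pairs disagree, and exactly two of these are among $12,34,13,24$. Relative to a constant configuration, the weight of each is therefore at most $\exp(-2\beta[j(d+1-j)-2])$.

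For $2\le j\le(d+1)/2$,
$$j(d+1-j)-2=2(d-2)+(j-2)(d-1-j)\ge2(d-2)+(j-2)\,\frac{d-3}2.$$
Using the symmetry $x\mapsto-x$ and the two constant configurations,
$$\pi^l(\mathcal A)\le4e^{-4\beta(d-2)}\big(1+e^{-\beta(d-3)}\big)^{d-3}\le4e\cdot e^{-4\beta(d-2)}.$$
The last step uses $\beta(d-3)\ge\log d$.

By Lemma 5 with $m=4$ and $\zeta=4\alpha$, the divergence of each model from model $0$ is at most a universal constant times $\alpha^2e^{-4\beta(d-2)}(T+1)$. Lemma 6 concludes the proof. ∎

## Appendix D. Useful lemmas

*Proof of (1).* Let $\Phi(v)=\log\big(\frac1m\sum_i\cosh v_i\big)$. Then $\Phi(0)=0$ and $\Phi(v)\ge\|v\|_\infty-\log(2m)$.

For any $v'\in\mathbb R^m$, we have $\Phi(v+v')-\Phi(v)=\log\mathbb Ee^Y$, where $Y$ takes the value $\pm v'_i$ with probability proportional to $e^{\pm v_i}$. This variable satisfies $\mathbb EY=\langle\mathrm{EW}(v),v'\rangle$ and $|Y|\le\|v'\|_\infty$. Hoeffding's lemma gives
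$$\Phi(v+v')-\Phi(v)\le\langle\mathrm{EW}(v),v'\rangle+\tfrac12\|v'\|_\infty^2.$$
Apply this with $v=\eta\sum_{i<j}v_i$ and $v'=\eta v_j$, sum over $j$, and divide by $\eta$. ∎

**Lemma 7 (Bernstein inequality for counting processes).** *Let $N$ be a counting process with bounded predictable intensity $r_t$, and let $H$ be predictable with $|H_t|\le1$. For any $\eta\in(0,1]$ and $L>0$, with probability at least $1-e^{-L}$,*
$$\int H_t\,\big(dN(t)-r_t\,dt\big)\le\eta\int H_t^2\,r_t\,dt+\frac L\eta .$$

*Proof.* As a function of the horizon $T$, the process
$$\exp\Big(\eta\int H_t\,dN(t)-\int(e^{\eta H_t}-1)\,r_t\,dt\Big)$$
is a nonnegative local martingale started at $1$ (Brémaud, 1981, Chapter VI). Its expectation is therefore at most $1$, and it exceeds $e^L$ with probability at most $e^{-L}$. The claim follows from $e^y-1-y\le y^2$ for $|y|\le1$. ∎
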